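# Minimax Recovery of Coupled Usage–Sense Processes: Long Histories and Degenerate Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Usage–Sense Processes (CUSP) describe the history of a word by composing optimal couplings between its period distributions. Ezoe and Hisano proved that the resulting displacement operators and squared distances are recovered at rate $n^{-1/2}$. Their theorem fixes the number of periods, treats component counts as known, and requires non-degenerate transport plans, which excludes a polysemous word that does not change. We remove these three restrictions and determine the minimax risk up to constants. With $n$ usages in each of $T$ periods and at most $D$ nearly degenerate transitions, the risk for the full and deviation operators has order

$$
\min\Big\{1,\ \sqrt{T/n}+D/\sqrt{n\log(D+2)}\Big\}.
$$

For the mean operator, $\sqrt{T/n}$ is replaced by $\sqrt{\log T/n}$. One estimator attains these rates without knowing $D$ or the component counts. The original plug-in estimator is suboptimal: it needs $n\gg T^2$ even on a constant history, whereas $n\gg T^2/\log T$ is necessary and sufficient for uniform consistency.

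## 1 Introduction

A lexical history is observed through independent samples of usages, one for each period. CUSP [1] links these samples by fitting a Gaussian mixture to every period, coupling adjacent mixtures by hierarchical optimal transport [2, 3], and composing the couplings. A comparison of two distant periods therefore inherits the estimation error of every period between them. How long a history can a given sample size support?

The closest result is the recovery theorem of Ezoe and Hisano [1, Theorem 3.7]. It gives error $O_p(n^{-1/2})$ at a fixed history with known component counts and unique plans of maximal support. Other work treats single stages of the construction. Mixture parameters have been studied in regular [4] and singular [5] regimes. For one linear program with estimated constraints, degeneracy produces non-Gaussian limits [6] and a first-order bias, which can be removed asymptotically at a fixed program [7]. In trajectory inference, Lavenant et al. [8] point out that gluing noisy couplings fails when snapshots are small, and Yi et al. [9] study minimax estimation of velocity fields from snapshots. We know of no earlier bound that gives the dependence of the CUSP operators on the number of periods, and of no lower bound for them.

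Degeneracy is natural in this setting. If two adjacent periods share a mixture with $k\ge2$ components, the optimal plan has $k$ positive entries, while [1] requires $2k-1$. A fitted plan then moves spurious mass of order $n^{-1/2}$ between components, and these movements do not cancel over time.

**We determine the minimax risk jointly in the sample size, the number of periods, and the number of nearly degenerate transitions.** There are three contributions. (i) A debiased estimator recovers all operators and squared distances, with finite-sample bounds that allow unknown component counts and degenerate plans (Theorem 3.1). (ii) Lower bounds match these rates for every $(n,T,D)$, including logarithmic factors (Theorem 3.2). (iii) The estimator of [1] keeps its fixed-$T$ guarantee without the support condition, but it is inconsistent on histories that remain uniformly recoverable (Proposition 3.3).

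The proofs draw on several established ideas. The logarithmic gain and its moment-matching converse originate in $L_1$-norm estimation [10, 11]. Our debiasing combines Fourier smoothing [12] with sample-split Taylor expansion [13]; see also [14]. The martingale treatment of matrix products is close to [15], and the maximal inequality uses the bisection method of [16]. One lower bound uses the holonomy of Gaussian transport studied by Abdelgalil and Georgiou [17].

## 2 Gaussian usage–sense histories

We recall the Gaussian construction of [1] for one word and then specify the class over which risk is measured.

### 2.1 Period mixtures and Markov composition

In each period $t\in[T]$ we observe $n$ independent draws from

$$
\gamma_t=\sum_{k=1}^{K_t}\pi_{t,k}\,\mathcal N(\mu_{t,k},\Sigma_{t,k})
$$

on $\mathbb R^d$, independently across periods. For the upper bounds, unequal samples can be cut to their minimum size. Write $\theta_t=(\pi_{t,k},\mu_{t,k},\Sigma_{t,k})_{k\le K_t}$, and call $\theta_{1:T}$ a *history*.

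Let $\mathsf C_t(k,\ell)$ be the squared 2-Wasserstein distance between component $k$ at $t$ and component $\ell$ at $t+1$. The optimal map is $x\mapsto\mu_{t+1,\ell}+A_{t,k,\ell}(x-\mu_{t,k})$, where $A_{t,k,\ell}$ is the unique symmetric positive definite solution of $A\Sigma_{t,k}A=\Sigma_{t+1,\ell}$. Both the cost and the map are smooth in the Gaussian parameters.

The component plan $Q_t$ minimizes $\langle\mathsf C_t,Q\rangle$ over the couplings $\Pi(\pi_t,\pi_{t+1})$. The chain $Z_{1:T}$ has initial law $\pi_1$ and kernels $P_t(k,\ell)=Q_t(k,\ell)/\pi_{t,k}$. Given this chain, $X_1$ is drawn from component $Z_1$ and is carried forward by the optimal maps along $Z_{1:T}$. Thus $X_t$ has conditional law $\mathcal N(\mu_{t,Z_t},\Sigma_{t,Z_t})$.

### 2.2 Displacement operators and word-local modes

Set $\phi_{\rm full}(t)=X_t$, $\phi_{\rm mean}(t)=\mu_{t,Z_t}$, and $\phi_{\rm dev}=\phi_{\rm full}-\phi_{\rm mean}$. For $\bullet\in\{{\rm full},{\rm mean},{\rm dev}\}$, define

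$$
\mathbf M_\bullet(t,s)=\mathbb E\big[(\phi_\bullet(t)-\phi_\bullet(s))(\phi_\bullet(t)-\phi_\bullet(s))^\top\big].
$$

Since $\phi_{\rm dev}$ is centered given $Z_{1:T}$, we have $\mathbf M_{\rm full}=\mathbf M_{\rm mean}+\mathbf M_{\rm dev}$.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and orthonormal eigenvectors of $\mathcal M=\sum_{t<T}\mathbf M_{\rm mean}(t,t+1)$, with $\lambda_{d+1}=-\infty$. The squared trace and mode distances are

$$
d^2_{\bullet,\rm tr}(t,s)=\operatorname{tr}\mathbf M_\bullet(t,s),\qquad d^2_{\bullet,r}(t,s)=u_r^\top\mathbf M_\bullet(t,s)u_r .
$$

### 2.3 Stable and nearly degenerate transitions

Fix $K\ge2$ and $\kappa\in(0,1/8]$. Let $\Theta$ be the compact set of mixture parameters with at most $K$ components such that

$$
\pi_k\ge\kappa,\quad \|\mu_k\|\le\kappa^{-1},\quad \kappa I\preceq\Sigma_k\preceq\kappa^{-1}I,\quad \|\mu_k-\mu_\ell\|+\|\Sigma_k-\Sigma_\ell\|_2\ge\kappa\ \ (k\ne\ell).
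$$

For a $j\times j'$ plan $Q$, let $b(Q)$ be its $(j+j'-1)$-th largest entry. Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm.

**Definition 2.1 (Admissible histories).** A pair $(\theta_t,\theta_{t+1})\in\Theta^2$ is *stable* if

$$
\langle\mathsf C_t,Q-Q_t\rangle\ge\kappa\|Q-Q_t\|_1\qquad\text{for all }Q\in\Pi(\pi_t,\pi_{t+1}).\tag{1}
$$

It is *nearly degenerate* if $b(Q_t)<\kappa$. The class $\mathcal H(T,D)$ consists of the histories in $\Theta^T$ whose adjacent pairs are all stable, with at most $D$ of them nearly degenerate.

Condition (1) quantifies the uniqueness needed to define the process. A unique optimum satisfies it for some $\kappa>0$, as one sees by writing $Q$ as a convex combination of vertices. Hence every history covered by [1, Theorem 3.7] lies in $\mathcal H(T,0)$ for suitable $K$ and $\kappa$. The class $\mathcal H(T,T-1)$ has no support condition at all.

Uniqueness alone would not permit a uniform result. Take two equally weighted components with identity covariance at $\pm e_1$, followed by two at $\pm(e_2+xe_1)$. The limits $x\downarrow0$ and $x\uparrow0$ give the same data distribution but different mean operators.

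## 3 Statistical recovery over long histories

Throughout, $c$ and $C$ are positive constants depending only on $(d,K,\kappa)$. For $n\ge1$, $T\ge2$, and $0\le D\le T-1$, define

$$
\varepsilon_{\rm mean}=1\wedge\left(\sqrt{\frac{\log T}{n}}+\frac{D}{\sqrt{n\log(D+2)}}\right),\qquad
\varepsilon_{\rm full}=\varepsilon_{\rm dev}=1\wedge\left(\sqrt{\frac{T}{n}}+\frac{D}{\sqrt{n\log(D+2)}}\right).
$$

### 3.1 Minimax rates

**Theorem 3.1 (Uniform statistical recovery).** There is an estimator, depending only on the data and $(d,K,\kappa)$, such that for all $n,T,D$, every history in $\mathcal H(T,D)$, and every $\bullet$,

$$
\mathbb E\max_{t,s}\big\|\widehat{\mathbf M}_\bullet(t,s)-\mathbf M_\bullet(t,s)\big\|_2\le C\varepsilon_\bullet,\qquad
\mathbb E\max_{t,s}\big|\widehat d^{\,2}_{\bullet,\rm tr}(t,s)-d^2_{\bullet,\rm tr}(t,s)\big|\le C\varepsilon_\bullet .
$$

If moreover $\lambda_r-\lambda_{r+1}\ge\delta$ for all $r\le R$, where $\delta\in(0,1]$, then

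$$
\mathbb E\max_{r\le R}\max_{t,s}\big|\widehat d^{\,2}_{\bullet,r}(t,s)-d^2_{\bullet,r}(t,s)\big|\le C\varepsilon_{\rm full}/\delta .
$$

The estimated operators are positive semidefinite and satisfy $\widehat{\mathbf M}_{\rm full}=\widehat{\mathbf M}_{\rm mean}+\widehat{\mathbf M}_{\rm dev}$.

These rates are optimal even on the subclass $\mathcal H^*(T,D)\subset\mathcal H(T,D)$ where $\lambda_1-\lambda_2\ge1$.

**Theorem 3.2 (Minimax lower bounds).** Let $d\ge2$. For all $n,T,D$ and every $\bullet$,

$$
\inf_{\widehat d}\ \sup_{\mathcal H^*(T,D)}\mathbb E\max_{t,s}\big|\widehat d^{\,2}(t,s)-d^2_{\bullet,\rho}(t,s)\big|\ \ge\
\begin{cases}c\,\varepsilon_\bullet,&\rho={\rm tr},\\ c\,\varepsilon_{\rm full},&\rho=1,\end{cases}
$$

where the infimum is over all estimators. Consequently, the minimax risk for $\mathbf M_\bullet$ over $\mathcal H(T,D)$ has order $\varepsilon_\bullet$.

The two theorems give the following necessary and sufficient conditions for uniform consistency.

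| Histories | Mean operator | Full and deviation operators |
|---|---|---|
| $D=0$ | $n\gg\log T$ | $n\gg T$ |
| $D=T-1$ | $n\gg T^2/\log T$ | $n\gg T^2/\log T$ |

### 3.2 The plug-in estimator

Tildes denote the CUSP quantities of fitted mixtures $\widetilde\theta_t$, computed with any optimal plans. The estimator of [1] uses the penalized maximum likelihood fit of Chen and Tan, which is $\sqrt n$-consistent and asymptotically normal when the component count is known [4, Theorem 2].

**Proposition 3.3 (Scope of plug-in recovery).**

(a) There is $\epsilon_0=\epsilon_0(d,K,\kappa)>0$ such that, for a history in $\mathcal H(T,T-1)$ and aligned fits with $\max_t\|\widetilde\theta_t-\theta_t\|<\epsilon_0$,

$$
\|\widetilde{\mathcal M}-\mathcal M\|_2+\max_{\bullet,t,s}\|\widetilde{\mathbf M}_\bullet(t,s)-\mathbf M_\bullet(t,s)\|_2\le C\sum_t\|\widetilde\theta_t-\theta_t\| .
$$

In particular, [1, Theorem 3.7] holds without its support-size assumption.

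(b) Let $\gamma_t=\frac13\mathcal N(0,I)+\frac23\mathcal N(e_1,4I)$ for all $t$, so that every true distance is zero. Fit each period separately by the same consistent two-component estimator. Suppose its smaller weight $\widetilde p$ satisfies $\sqrt n(\widetilde p-\frac13)\Rightarrow\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then there are $c'>0$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge2$,

$$
\Pr\Big(\widetilde d^{\,2}_{\rm mean,tr}(1,T)\ge c'\min\{1,T/\sqrt n\}\Big)\ge\tfrac12 .
$$

For example, when $T\asymp\sqrt n(\log n)^{1/4}$, the plug-in estimator reports change of constant size for a word that never changes. The estimator of Theorem 3.1 is uniformly consistent in the same regime.

### 3.3 Debiasing before composition

Our estimator works with adjacent transfer matrices. Define

$$
B_t=P_t-\mathbf 1\pi_{t+1}^\top,\qquad H_t=\big(P_t(k,\ell)A_{t,k,\ell}\big)_{k,\ell},\qquad W_t=\mathbf M_{\rm mean}(t,t+1),
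$$

where $H_t$ has $d\times d$ blocks. Write $B_{t,s}=B_t\cdots B_{s-1}$, and likewise for other products. Appendix B shows that, for $t<s$,

$$
\begin{aligned}
\mathbf M_{\rm mean}(t,s)&=\sum_{k,\ell}\pi_{t,k}\big(\pi_{s,\ell}+B_{t,s}(k,\ell)\big)(\mu_{t,k}-\mu_{s,\ell})(\mu_{t,k}-\mu_{s,\ell})^\top,\\
\mathbf M_{\rm dev}(t,s)&=\sum_k\pi_{t,k}\Sigma_{t,k}+\sum_\ell\pi_{s,\ell}\Sigma_{s,\ell}-\Gamma_{t,s}-\Gamma_{t,s}^\top,
\end{aligned}\tag{2}
$$

where $\Gamma_{t,s}=\sum_{k,\ell}\pi_{t,k}\Sigma_{t,k}H_{t,s}(k,\ell)$.

One third of each sample gives pilot mixtures and flags the transitions that appear degenerate. The other two thirds estimate the incoming and outgoing transfer matrices, so the estimated factors are conditionally independent. Unflagged matrices are estimated by plug-in, with bias $O(1/n)$. If $\widehat D$ transitions are flagged, a correction of degree about $\log(\widehat D+2)$ reduces their bias from $O(n^{-1/2})$ to $O((n\log(\widehat D+2))^{-1/2})$. The correction increases the variance of each factor, but centered errors grow only like a square root under composition. Appendix C gives the full definition.

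## 4 Least favorable histories

Each term in the operator rates is forced by a simple family of histories. Appendix D gives the constructions.

**An isolated displacement.** A center may move in one unknown period. Locating that period costs $\sqrt{\log T/n}$. Non-degenerate plans mix the component labels, so earlier errors in the mean operator are forgotten and this is the only cost when $D=0$.

**Covariance loops.** Transport around a loop of covariances returns the distribution to its starting point but rotates the usages. A small change repeated in every loop is hard to detect, while its rotations add. This costs $\sqrt{T/n}$, even with one component per period.

**Fluctuating prevalences.** If the weights of two fixed components leave $(\frac12,\frac12)$ by $\xi_j$ and then return, the long-span displacement is approximately a function of $\sum_j|\xi_j|$. Recovery thus contains an $\ell_1$-norm estimation problem, which costs $D/\sqrt{n\log(D+2)}$.

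## 5 Conclusion

The difficulty of recovering a coupled lexical history is determined, up to constants, by its sample size, its length, and its number of nearly degenerate transitions. Correcting adjacent transfer matrices before composing them attains the optimal rate, which the original plug-in estimator misses. The result is statistical in scope. We do not track the dependence on $(d,K,\kappa)$, the estimator uses features obtained by compactness, and its corrected matrices need not be the kernels of a process. A practical implementation at embedding dimensions remains open.

## A Appendix guide and notation

Appendix B establishes the deterministic properties of the transfer matrices. Appendices C, D, and E prove Theorem 3.1, Theorem 3.2, and Proposition 3.3, respectively.

Parameters with a given component count lie in the affine space where the weights sum to one, equipped with the Euclidean norm. We write $G_t=G(\theta_t,\theta_{t+1})=(B_t,H_t,W_t)$. For $f\in\mathbb R^{K_t}$ and $v\in(\mathbb R^d)^{K_t}$, put

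$$
\|f\|_t^2=\sum_k\pi_{t,k}f_k^2,\qquad \|v\|_t^2=\sum_k\pi_{t,k}v_k^\top\Sigma_{t,k}v_k .
$$

The matrices $B_{t,s}$ and $H_{t,s}$, and their estimates, are measured in the operator norm from $\|\cdot\|_s$ to $\|\cdot\|_t$. These norms are equivalent to Euclidean norms uniformly over $\Theta$.

## B Proofs of properties of the transfer matrices

We first show that the true factors do not amplify errors.

**Lemma B.1 (Product form and contraction).** Identity (2) holds, and $\|B_t\|\le1$ and $\|H_t\|\le1$. If the pair at $t$ is stable and $b(Q_t)\ge\kappa/4$, then $\|B_t\|\le\zeta:=1-\kappa/(32K^2)$.

*Proof.* From $P_t\mathbf 1=\mathbf 1$ and $\pi_t^\top P_t=\pi_{t+1}^\top$ we get $B_{t,s}=P_{t,s}-\mathbf 1\pi_s^\top$. This gives the first line of (2). Given the chain,

$$
\phi_{\rm dev}(s)=A_{s-1,Z_{s-1},Z_s}\cdots A_{t,Z_t,Z_{t+1}}\phi_{\rm dev}(t).
$$

The maps are symmetric, so summing over paths gives $\mathbb E[\phi_{\rm dev}(t)\phi_{\rm dev}(s)^\top]=\Gamma_{t,s}$. This gives the second line.

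By Jensen's inequality,

$$
\|H_tv\|_t^2\le\sum_{k,\ell}Q_t(k,\ell)\,v_\ell^\top A_{t,k,\ell}\Sigma_{t,k}A_{t,k,\ell}v_\ell=\|v\|_{t+1}^2 .
$$

The matrix $B_t$ annihilates constants and has centered range. It vanishes if either period has one component. Otherwise its norm is the supremum, over centered unit vectors $f$ and $g$, of

$$
\sum_{k,\ell}Q_t(k,\ell)f_kg_\ell=1-\tfrac12\sum_{k,\ell}Q_t(k,\ell)(f_k-g_\ell)^2\le1 .
$$

A unique optimal plan is a vertex of the transport polytope, so its support is a forest. If $b(Q_t)\ge\kappa/4$, the support is therefore a spanning tree whose edges all have mass at least $\kappa/4$. Two values of $f$ differ by at least $1$, and the tree joins them by fewer than $2K$ edges. On one of these edges $|f_k-g_\ell|\ge1/(2K)$, which gives the bound $\zeta$. ∎

Near a degenerate pair, perturbed plans may change support and need not be unique. They nevertheless stay close to the true plan.

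**Lemma B.2 (Perturbation of stable pairs).** There is $\epsilon_0>0$ with the following properties. Let $(\theta,\theta')$ be stable with plan $Q$. Let $\widetilde\theta,\widetilde\theta'$ lie within distance $\epsilon_0$ of $\theta,\theta'$, and let $\widetilde Q$ be any optimal plan for them, with transfer matrices $\widetilde G$.

(a) We have $\|\widetilde Q-Q\|_1\le\kappa/8$ and $\|\widetilde G-G\|\le C(\|\widetilde\theta-\theta\|+\|\widetilde\theta'-\theta'\|)$.

(b) If $b(Q)\ge\kappa/4$, then $\widetilde Q$ is unique, and $\widetilde G$ is smooth on this neighborhood with first and second derivatives bounded by $C$.

(c) For each pair of component counts, the restriction of $G$ to stable pairs has a $C$-Lipschitz extension $G^{\rm ext}$ to the whole parameter space.

*Proof.* Take $\epsilon_0$ so small that perturbed weights exceed $\kappa/2$, covariance eigenvalues lie in $[\kappa/2,2/\kappa]$, and each cost changes by at most $\kappa/2$.

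View $\widetilde Q-Q$ as a flow on the bipartite graph, directed $k\to\ell$ on positive entries and $\ell\to k$ on negative entries. Suppose it contains a directed cycle, with signed incidence matrix $E$. For small $x>0$, both $Q+xE$ and $\widetilde Q-xE$ are feasible for their respective problems. By (1), $\langle\widetilde{\mathsf C},E\rangle\ge\frac\kappa2\|E\|_1>0$, contradicting the optimality of $\widetilde Q$.

The flow is thus acyclic. It decomposes into simple paths from vertices with excess to vertices with deficit. The paths have fewer than $2K$ edges and total flow $\frac12(\|\widetilde\pi-\pi\|_1+\|\widetilde\pi'-\pi'\|_1)$. Hence

$$
\|\widetilde Q-Q\|_1\le K\big(\|\widetilde\pi-\pi\|_1+\|\widetilde\pi'-\pi'\|_1\big).
$$

The transfer matrices are smooth functions of the plan and the parameters. Part (a) follows after decreasing $\epsilon_0$.

In (b), every optimal vertex $\widetilde Q$ is positive on the spanning tree of $Q$ by (a), so its support is exactly that tree. A matrix supported on a given tree is a linear function of its marginals. This proves uniqueness and smoothness. The derivative bounds are uniform because there are finitely many trees.

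For (c), part (a) gives a Lipschitz bound between nearby stable pairs, and boundedness of $G$ gives one between the remaining pairs. Extend each coordinate $g$ by McShane's formula $x\mapsto\inf_y\{g(y)+C\|x-y\|\}$. ∎

## C Statistical recovery

We express the mixture parameters through means of bounded features, reduce the bias of a Lipschitz function of such means, and propagate the errors through products.

**Recovery of mixture parameters.** The next lemma handles labels and unknown component counts together. Its proof is the usual compactness argument for embeddings.

**Lemma C.1 (Feature charts).** There are a map $\psi:\mathbb R^d\to[-1,1]^p$, a number $a_0>0$, and a measurable rule assigning to each $y\in\mathbb R^p$ one of finitely many smooth maps $\Phi^{[y]}$ on $\mathbb R^p$, all depending only on $(d,K,\kappa)$, such that the following hold with $\Psi(\theta)=\mathbb E_\theta\psi(X)$.

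- Each map has bounded first and second derivatives and takes values in an open ball of radius $\epsilon_0/2$ around a point of $\Theta$.
- If $\theta\in\Theta$ and $\|y-\Psi(\theta)\|<a_0$, then $\Phi^{[y]}(\Psi(\theta))$ is a relabeling of $\theta$.

*Proof.* For distinct pairs $(\mu_k,\Sigma_k)$, the functions $\exp(i\omega^\top\mu_k-\frac12\omega^\top\Sigma_k\omega)$ are linearly independent over polynomials in $\omega$. Indeed, on almost every line through the origin, a relation reads $\sum_kp_ke^{g_k}=0$ with nonconstant polynomial differences $g_k-g_\ell$. Divide by $e^{g_1}$ and differentiate until $p_1$ disappears. The map $q\mapsto q'+g'q$ is injective on polynomials when $g'\ne0$, so induction gives $p_k=0$ for all $k$.

It follows that the characteristic function determines $\theta$ up to labels. Its differential is also injective, since its derivative in a direction $\dot\theta$ has polynomial coefficients

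$$
\dot\pi_k+\pi_k\big(i\omega^\top\dot\mu_k-\tfrac12\omega^\top\dot\Sigma_k\omega\big).
$$

Near each point of $\Theta$, finitely many features $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$ therefore make $\Psi$ an injective immersion. Cover $\Theta$ by finitely many such open sets and pool their features.

Consider the pairs $(\theta,\theta')\in\Theta^2$ for which no relabeling of $\theta'$ shares one of these open sets with $\theta$. They form a compact set of pairs of distinct distributions, so finitely many further features separate them all. Now $\Psi$ is an immersion at every point of $\Theta$ and is injective on $\Theta$ up to labels.

Fix $\theta^0\in\Theta$. The inverse function theorem gives a smooth left inverse $\Phi_0$ of $\Psi$ near $\theta^0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near $\Psi(\theta^0)$ and with sufficiently small support. Then $\Phi=\theta^0+\chi\cdot(\Phi_0-\theta^0)$ has the first stated property. By compactness and injectivity, there is $a>0$ such that $\Phi(\Psi(\theta))$ is a relabeling of $\theta\in\Theta$ whenever $\|\Psi(\theta)-\Psi(\theta^0)\|<3a$.

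Cover $\Psi(\Theta)$ by finitely many of the balls with centers $\Psi(\theta^i)$ and radii $a_i$, and put $a_0=\min_ia_i$. Assign to $y$ the first chart with $\|y-\Psi(\theta^i)\|<2a_i$, or a fixed chart if there is none. The triangle inequality gives the second property. ∎

**Bias reduction for one transition.** The following construction adapts [12, 13].

**Lemma C.2 (Debiasing a Lipschitz function).** Let $Y_1,\dots,Y_N$ be i.i.d. in $[-1,1]^p$ with mean $y$. Let $F:\mathbb R^p\to\mathbb R$ be bounded and 1-Lipschitz, and let $1\le J\le N/4$ be an integer. There is an estimator $\widehat F$ with

$$
|\mathbb E\widehat F-F(y)|\le\frac{C_p}{\sqrt{NJ}},\qquad \|\widehat F-F(y)\|_{L^4}\le\frac{C_p\,e^{J/4}}{\sqrt N}.
$$

*Proof.* Constants in this proof depend only on $p$. Choose real Schwartz functions $\varphi,\chi$ such that $\int\varphi=1$, the Fourier transform of $\varphi$ is supported in the unit ball, and that of $\chi$ equals one there. Then $\varphi*\chi=\varphi$.

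Put $\varphi_h=h^{-p}\varphi(\cdot/h)$, define $\chi_h$ likewise, and let $F_h=F*\varphi_h$. Then $\|F_h-F\|_\infty\le Ch$. Write $F_h=F*\varphi_h*\chi_h^{*(j-1)}$ and place one derivative on $F$ and one on each $\chi_h$. This gives

$$
|\nabla^jF_h(x)[v_1,\dots,v_j]|\le h(C/h)^j\prod_i\|v_i\|\qquad(j\ge1).\tag{3}
$$

Let $\bar Y_0$ average the first $\lceil N/2\rceil$ observations. Let $\bar Y_1,\dots,\bar Y_J$ average disjoint blocks of $\lfloor N/(2J)\rfloor$ remaining observations. Hoeffding's inequality gives $\|\bar Y_0-y\|_{L^q}\le C\sqrt{q/N}$ for $q\ge1$, and $\|\bar Y_i-y\|_{L^4}\le C\sqrt{J/N}$. Set $h=C_0/\sqrt{NJ}$ with $C_0$ large, and define

$$
\widehat F=\sum_{j=0}^J\frac1{j!}\nabla^jF_h(\bar Y_0)[\bar Y_1-\bar Y_0,\dots,\bar Y_j-\bar Y_0].
$$

Given $\bar Y_0$, its expectation is the Taylor polynomial of $F_h$ at $\bar Y_0$, evaluated at $y$. By (3) and $j!\ge(j/e)^j$,

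$$
|\mathbb E\widehat F-F_h(y)|\le\frac{h}{(J+1)!}\Big(\frac{C\sqrt{J+1}}{h\sqrt N}\Big)^{J+1}\le h\Big(\frac{Ce}{C_0}\Big)^{J+1}\le h .
$$

This proves the bias bound.

For $1\le j\le J$, conditional independence bounds the conditional $L^4$ norm of term $j$ by

$$
\frac h{j!}(C/h)^j\big(C\sqrt{J/N}+\|\bar Y_0-y\|\big)^j .
$$

Using the moment of order $q=4j$, its unconditional $L^4$ norm is at most $h(CJ/C_0)^j/j!$. These bounds sum to at most $he^{CJ/C_0}\le he^{J/4}$. Term zero differs from $F(y)$ by at most $Ch+\|\bar Y_0-y\|$, which completes the proof. ∎

**Propagation through products.** The next bound holds simultaneously over all spans, with no logarithmic loss.

**Lemma C.3 (Products of estimated contractions).** Let $L_t:V_{t+1}\to V_t$ be contractions between Euclidean spaces of dimension at most $p$. Let $\widehat L_t$ be independent, with $\|\mathbb E\widehat L_t-L_t\|\le\beta_t$ and $\|\widehat L_t-\mathbb E\widehat L_t\|_{L^4}\le\sigma_t$. Put $\beta=\sum_t\beta_t$ and $v=\sum_t\sigma_t^2$. Then

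$$
\mathbb E\Big[1\wedge\max_{t<s}\|\widehat L_{t,s}-L_{t,s}\|\Big]\le C_p(\beta+\sqrt v).
$$

*Proof.* We may assume $\beta,v\le1$. Independence gives $\|\mathbb E\widehat L_{t,s}-L_{t,s}\|\le e^\beta-1\le2\beta$. The factors $\widehat L_t/(1+\beta_t)$ have contractive means, and this rescaling changes each product by a scalar factor of at most $e$. It therefore suffices to treat $\mathbb E\widehat L_t=L_t$.

In that case

$$
\Delta_{t,s}:=\widehat L_{t,s}-L_{t,s}=\sum_{u=t}^{s-1}\widehat L_{t,u}(\widehat L_u-L_u)L_{u+1,s}
$$

is a sum of martingale differences. Burkholder's and Minkowski's inequalities, applied entrywise, give

$$
\|\Delta_{t,s}\|_{L^4}^2\le C_p\sum_{u=t}^{s-1}\sigma_u^2\big(1+\|\Delta_{t,u}\|_{L^4}^2\big).
$$

By the discrete Gronwall inequality and $v\le1$,

$$
\|\Delta_{t,s}\|_{L^4}^2\le C_p\sum_{u=t}^{s-1}\sigma_u^2 .\tag{4}
$$

Give step $u$ the weight $\sigma_u^2$. Split the interval of all steps at a pivot step whose left and right remainders each carry at most half the weight. Repeat on the remainders. At depth $j$ there are at most $2^j$ intervals and $2^j$ pivots, each of weight at most $2^{-j}v$. Call these the pieces of depth $j$.

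A prefix or suffix of one of these intervals is a concatenation of at most one interval and one pivot from each depth. Splitting any span at its shallowest pivot therefore writes it as a concatenation of at most four pieces from each depth.

Because the true factors are contractions,

$$
1+\|\Delta_{t,s}\|\le(1+\|\Delta_{t,u}\|)(1+\|\Delta_{u,s}\|).
$$

Take logarithms, and bound the maximum over each depth using the fourth moments in (4). This gives

$$
\mathbb E\max_{t<s}\log(1+\|\Delta_{t,s}\|)\le C_p\sum_{j\ge0}2^{(j+1)/4}(2^{-j}v)^{1/2}\le C_p\sqrt v .
$$

Finally, $1\wedge x\le\log(1+x)/\log2$ for $x\ge0$. ∎

**Proof of Theorem 3.1.** Fix a small $c_0>0$. If $\log T>c_0n$, output zero. The targets are bounded and the claimed rates are bounded below, so the theorem holds in this case. Assume from now on that $\log T\le c_0n$.

*Step 1: the estimator.* Take three disjoint folds of size $N=\lfloor n/3\rfloor$ in each period. Let $y_t$ be the mean of $\psi$ on the first fold, and put $\Phi_t=\Phi^{[y_t]}$ and $\widehat\theta_t=\Phi_t(y_t)$. Resolve ties between optimal plans by a fixed measurable rule.

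Flag transition $t$ if the optimal plan for $(\widehat\theta_t,\widehat\theta_{t+1})$ has $b<\kappa/2$. Let $\widehat D$ be the number of flags and $J=\lceil\log(\widehat D+2)\rceil$. For small $c_0$ we have $N\ge n/4$ and $J\le N/4$.

For transition $t$, pair the features of the second fold at $t$ with those of the third fold at $t+1$. This gives $N$ i.i.d. bounded vectors with mean $(\Psi(\theta_t),\Psi(\theta_{t+1}))$. Define $\widehat G_t=(\widehat B_t,\widehat H_t,\widehat W_t)$ as follows.

- If $t$ is unflagged, evaluate $G\circ(\Phi_t,\Phi_{t+1})$ at their sample mean.
- If $t$ is flagged, apply Lemma C.2, after rescaling, to each coordinate of $G^{\rm ext}\circ(\Phi_t,\Phi_{t+1})$.

For $t<s$, insert $\widehat\theta_t,\widehat\theta_s,\widehat B_{t,s},\widehat H_{t,s}$ into (2). Project both results in Frobenius norm onto the convex set of symmetric matrices $0\preceq M\preceq4\kappa^{-2}I$, which contains both true operators. Let $\widehat{\mathbf M}_{\rm full}$ be their sum. Extend by symmetry in $(t,s)$, with value zero at $t=s$.

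The estimated modes are the eigenvectors of the symmetric part $\widehat{\mathcal M}$ of $\sum_t\widehat W_t$. The estimated squared distances are the corresponding traces and quadratic forms. All losses in the theorem are then bounded by $C$.

*Step 2: the pilot.* Let $\mathcal E$ be the event $\max_t\|y_t-\Psi(\theta_t)\|<a_0$. For small $c_0$, Hoeffding's inequality gives $\Pr(\mathcal E^c)\le CTe^{-cn}\le C/\sqrt n$, so $\mathcal E^c$ contributes an admissible error.

On $\mathcal E$, relabel the truth so that $\Phi_t(\Psi(\theta_t))=\theta_t$. The targets do not depend on labels. Since the charts are Lipschitz,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_t\|\widehat\theta_t-\theta_t\|\Big]\le C\sqrt{\log T/n}.\tag{5}
$$

The entire range of $\Phi_t$ lies within $\epsilon_0$ of $\theta_t$. The function $b$ is 1-Lipschitz, so Lemma B.2(a) shows that flagged transitions have $b(Q_t)<\kappa$ and unflagged transitions have $b(Q_t)\ge\kappa/4$. In particular, $\widehat D\le D$.

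For the rest of the proof, condition on a pilot sample in $\mathcal E$. The $\widehat G_t$ are then independent.

*Step 3: adjacent errors.* At an unflagged transition, Lemma B.2(b) and a second-order Taylor expansion give bias at most $C/n$. The error is at most $C$ times the error of the sample mean, so it has sub-Gaussian tails at scale $C/\sqrt n$.

At a flagged transition, Lemma C.2 gives bias at most $C/\sqrt{nJ}$ and $L^4$ error at most $C(\widehat D+2)^{1/4}/\sqrt n$. The flagged transitions therefore contribute to $\beta+\sqrt v$ at most

$$
\frac{C\widehat D}{\sqrt{n\log(\widehat D+2)}}+\frac{C\widehat D^{1/2}(\widehat D+2)^{1/4}}{\sqrt n}\le\frac{CD}{\sqrt{n\log(D+2)}}.\tag{6}
$$

Here we used that $\widehat D$ is an integer and that $x/\sqrt{\log(x+2)}$ is increasing. The unflagged transitions contribute at most $C(T/n+\sqrt{T/n})$.

*Step 4: the deviation operator.* If $T>n$, the bound is trivial. Otherwise $T/n\le\sqrt{T/n}$, and Lemmas B.1 and C.3 give

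$$
\mathbb E\Big[1\wedge\max_{t<s}\|\widehat H_{t,s}-H_{t,s}\|\Big]\le C\varepsilon_{\rm dev}.
$$

By (2) and the projection, the error in $\widehat{\mathbf M}_{\rm dev}(t,s)$ is at most

$$
C\max_u\|\widehat\theta_u-\theta_u\|+C\big(1\wedge\|\widehat H_{t,s}-H_{t,s}\|\big).
$$

Averaging over the pilot and using (5) proves the bound.

*Step 5: the mean operator.* Let $\eta$ be the largest value of $\|\widehat B_{t,s}-B_{t,s}\|$ over spans that consist either of one unflagged step or only of flagged steps. The maximum over the first kind has expectation at most $C\sqrt{\log T/n}$. For the second kind, apply Lemma C.3 with every unflagged factor replaced by its true value, and use (6). Thus $\mathbb E[1\wedge\eta]\le C\varepsilon_{\rm mean}$.

Split any span into unflagged steps and maximal flagged runs. If there are $q$ parts, at least $(q-1)/2$ are unflagged. Each of these has true norm at most $\zeta\in[\frac12,1)$ by Lemma B.1. Telescoping gives

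$$
\|\widehat B_{t,s}-B_{t,s}\|\le q\,\eta\,(1+2\eta)^q\zeta^{(q-3)/2}.
$$

If $1+2\eta\le\zeta^{-1/4}$, the right side is at most $C\eta$ for every $q$. Otherwise $\eta\ge c$. In either case,

$$
1\wedge\max_{t<s}\|\widehat B_{t,s}-B_{t,s}\|\le C(1\wedge\eta).
$$

The bound for $\widehat{\mathbf M}_{\rm mean}$ follows as in Step 4. Addition gives the full operator, and traces give the trace distances.

*Step 6: the modes.* We may assume $\varepsilon_{\rm full}<1$. Independence and Step 3 give $\mathbb E\|\widehat{\mathcal M}-\mathcal M\|_2\le C\varepsilon_{\rm full}$. For an eigenvalue separated from its neighbors by $\delta$, the Davis–Kahan bound [18, Corollary 1] states

$$
\min_\pm\|\widehat u_r\pm u_r\|\le2^{3/2}\|\widehat{\mathcal M}-\mathcal M\|_2/\delta .
$$

Hence, for all $r\le R$ and all period pairs,

$$
|\widehat d^{\,2}_{\bullet,r}-d^2_{\bullet,r}|\le\|\widehat{\mathbf M}_\bullet-\mathbf M_\bullet\|_2+C\|\widehat{\mathcal M}-\mathcal M\|_2/\delta .
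$$

Taking expectations completes the proof. ∎

## D Proofs of the minimax lower bounds

We use Le Cam's method with two priors. Suppose their marginal data laws have total variation distance at most $\frac12$. Suppose also that there are two sets of target values at distance at least $2a$ in the loss, each with probability at least $\frac78$ under its prior. Then every estimator has worst-case risk at least $a/8$. Indeed, the test that selects the nearer set has error probabilities summing to at least $\frac12$, and each is at most $\frac18+\Pr(\text{loss}\ge a)$.

The histories in D.1–D.3 have one component per period, so their transitions are stable and have $b(Q_t)=1$. In D.1, D.2, and D.4, $\mathcal M$ is a multiple of $e_1e_1^\top$ with coefficient at least one. There the required eigengap holds and $u_1=e_1$.

### D.1 An isolated displacement

All covariances are $I$. Under the null, $\mu_1=e_1$ and the other means vanish. The alternative chooses $j\in\{2,\dots,T\}$ uniformly and sets $\mu_j=-xe_1$, where $x=1\wedge\sqrt{\log T/n}$.

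The $\chi^2$ divergence from the null is $(e^{nx^2}-1)/(T-1)\le1$, so the total variation distance is at most $\frac12$. For $\rho\in\{{\rm tr},1\}$, the value $d^2_{{\rm mean},\rho}(1,j)$ changes by at least $2x$. The risk for these distances is therefore at least $c(1\wedge\sqrt{\log T/n})$.

### D.2 Covariance loops

Identify the first two coordinates with $\mathbb C$, and let the others be independent standard normal variables. For $|z|\le\frac12$, the real-linear map $S(z)w=w+z\bar w$ is symmetric with eigenvalues $1\pm|z|$. Thus the covariance $S(z)^2$ is admissible.

The optimal map from $S(z)^2$ to $S(z')^2$ is

$$
A=S(z')\,e^{i\alpha}\,S(z)^{-1},\qquad\alpha=\arg(1+\bar zz').\tag{7}
$$

To verify this, note that $AS(z)^2A^\top=S(z')^2$ and

$$
S(z)AS(z)\,w=|1+z\bar z'|\,w+(z+z')e^{-i\alpha}\bar w .
$$

This map is symmetric. It is positive definite because $|1+z\bar z'|^2-|z+z'|^2=(1-|z|^2)(1-|z'|^2)>0$. Hence $A$ is symmetric positive definite, which proves (7).

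For $T\ge4$, let $m=\lfloor(T-1)/3\rfloor$. Let $z_t$ traverse the loop $0\to\frac12\to iy\to0$ exactly $m$ times and then stay at zero. Take $y=2\tan(\vartheta/m)$ with $\vartheta\in[0.1,0.2]$, so that $y\le\frac12$. Put $\mu_2=e_1$ and all other means equal to zero.

By (7), each loop rotates the plane by $\arctan(y/2)=\vartheta/m$. Therefore

$$
\mathbf M_{\rm full}(1,3m+1)=\mathbf M_{\rm dev}(1,3m+1)=2(1-\cos\vartheta)(e_1e_1^\top+e_2e_2^\top).
$$

Changing $\vartheta$ by $x$ changes $m$ covariances by $O(x/m)$. The Kullback–Leibler divergence is then at most $Cnx^2/m$, while the trace and first-mode distances change by at least $cx$. Taking $x=c(1\wedge\sqrt{m/n})$ and applying Pinsker's inequality gives the lower bound $c(1\wedge\sqrt{T/n})$ for the full and deviation distances.

For $T\le3$, the same bound follows from $\gamma_1=\mathcal N(0,I)$ and $\gamma_t=\mathcal N(e_1,y^2I)$ for $t\ge2$, by comparing $y=2$ with $y=2+c/\sqrt n$.

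### D.3 Rotation of the leading mode

We next obtain the term $1\wedge\sqrt{T/n}$ for $d^2_{\rm mean,1}$. For $T\le5$ it follows from D.1. Otherwise let $m=\lfloor(T-2)/4\rfloor$, and take identity covariances.

Let the means traverse $0\to e_1\to0\to v\to0$ exactly $m$ times and then move to $e_1$ and stay there. Here $v=e_2+\frac{x}{2m}e_1$ with $x\in[\frac14,\frac12]$. The matrix $\mathcal M$ vanishes outside the first two coordinates, where it equals

$$
2mI+\begin{pmatrix}1+x^2/(2m)&x\\x&0\end{pmatrix}.
$$

Its leading eigengap is at least one. With $f(x)=2x/(1+x^2/(2m))$,

$$
d^2_{\rm mean,1}(1,2)=(u_1^\top e_1)^2=\tfrac12\big(1+(1+f(x)^2)^{-1/2}\big).
$$

On $[\frac14,\frac12]$ we have $f\in[\frac25,1]$ and $f'\ge1$, so the derivative of this target is bounded away from zero. The divergence between parameters $x$ and $x'$ is $n(x-x')^2/(8m)$. Taking $|x-x'|=\frac14(1\wedge\sqrt{m/n})$ proves the claim.

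### D.4 Fluctuating prevalences

The target in this family saturates when $\sum_j|\xi_j|$ is large. We therefore need moment-matching priors whose first absolute moments are of the same order as their difference. Constrained priors of this kind also occur in tolerant testing [19, 20]. We construct them from the Jackson kernel.

**Lemma D.1 (Concentrated moment matching).** For every integer $J\ge1$, there are laws $\nu_+,\nu_-$ on $[-1,1]$ with equal moments up to order $2J$ and

$$
\mathbb E_+|x|-\mathbb E_-|x|\ge\frac1{80J},\qquad\mathbb E_\pm x^2\le\frac3{J^2}.
$$

*Proof.* Squaring the identity $(\sin J\vartheta/\sin\vartheta)^2=\sum_{|j|<J}(J-|j|)e^{2ij\vartheta}$ gives

$$
\Big(\frac{\sin J\vartheta}{\sin\vartheta}\Big)^4=\sum_{|j|\le2J-2}w_je^{2ij\vartheta},
$$

where $w_j=w_{-j}\ge0$, $\sum_jw_j=J^4$, and $w_0=(2J^3+J)/3$. Divide by $\pi w_0$ to obtain a probability density $k$ on $[-\pi/2,\pi/2]$. Then

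$$
k(\vartheta)\cos(6J\vartheta)=\frac1{\pi w_0}\sum_jw_j\cos\big(2(3J+j)\vartheta\big),
$$

and every index $3J+j$ lies strictly between $J$ and $5J$. This function is therefore orthogonal to $\sin^{2q}\vartheta$ for $0\le q\le J$. It is orthogonal to odd powers by symmetry.

Let $\nu_\pm$ be the law of $\sin\vartheta$ under the density $k(\vartheta)(1\mp\cos6J\vartheta)$. The moments match up to order $2J$. Moreover,

$$
\mathbb E_\pm x^2\le\frac2{\pi w_0}\int_{-\pi/2}^{\pi/2}\Big(\frac{\sin J\vartheta}{\sin\vartheta}\Big)^2d\vartheta=\frac{2J}{w_0}\le\frac3{J^2}.
$$

Finally, $\int_{-\pi/2}^{\pi/2}|\sin\vartheta|\cos(2q\vartheta)\,d\vartheta=-2/(4q^2-1)$, so

$$
\mathbb E_+|x|-\mathbb E_-|x|=\frac4{\pi w_0}\sum_j\frac{w_j}{4(3J+j)^2-1}\ge\frac1{25\pi J}\ge\frac1{80J}.\qquad∎
$$

**The histories.** Let $m=\lfloor D/2\rfloor$. We may assume that $m$ exceeds a large absolute constant, since otherwise the term involving $D$ is dominated by the bounds already proved.

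Periods $1,\dots,2m+1$ use the components $\mathcal N(0,I)$ and $\mathcal N(e_1,4I)$. Their weights are $(\frac12,\frac12)$ in odd periods and $(\frac12+\xi_j,\frac12-\xi_j)$ in period $2j$, where $|\xi_j|\le\frac14$. Later periods are $\mathcal N(0,I)$.

Each $2\times2$ cost matrix has zero diagonal and off-diagonal entries $1+d$. The optimal plan moves exactly $|\xi_j|$ mass between the components, and any other plan has excess cost $\frac{1+d}2\|Q-Q_t\|_1$. Thus all transitions are stable, and only the first $2m\le D$ can be nearly degenerate.

Finally, translate period 2 by $e_1$. This adds only row and column terms to the adjacent costs, so it changes neither the plans nor (1). It ensures $\lambda_1\ge\frac32$. As a known translation, it does not affect the testing problem, and we undo it when computing likelihoods. The histories lie in $\mathcal H^*(T,D)$.

**The targets.** The kernel from period $2j-1$ to period $2j+1$ is doubly stochastic. It changes the label with probability $|\xi_j|/(\frac12+|\xi_j|)$. Its second eigenvalue is therefore $e^{-g(\xi_j)}$, where

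$$
g(\xi)=\log\frac{1+2|\xi|}{1-2|\xi|}=4|\xi|+O(|\xi|^3).
$$

With $\Lambda=\sum_jg(\xi_j)$, it follows that $\Pr(Z_1\ne Z_{2m+1})=\frac12(1-e^{-\Lambda})$. The deviation process is a single standard normal vector multiplied by $1$ or $2$ according to the current label. Hence

$$
\mathbf M_{\rm mean}(1,2m+1)=\tfrac12(1-e^{-\Lambda})e_1e_1^\top,\qquad\mathbf M_{\rm dev}(1,2m+1)=\tfrac12(1-e^{-\Lambda})I .\tag{8}
$$

Set $J=\lceil\log m\rceil$ and $\tau=\min\{\frac17\sqrt{J/n},\,J/m\}$. Under the two priors, let $\xi_j=\tau x_j$ with $x_j$ i.i.d. from $\nu_\pm$. For large $m$, $\tau$ is small, and Lemma D.1 gives

$$
\mathbb E_+\Lambda-\mathbb E_-\Lambda\ge\frac{m\tau}{20J}-\frac{Cm\tau^3}{J^2}\ge\frac{m\tau}{40J},\qquad
\mathbb E_\pm\Lambda\le\frac{Cm\tau}J\le C,\qquad
\operatorname{Var}_\pm\Lambda\le\frac{Cm\tau^2}{J^2}.
$$

By Chebyshev's inequality, $\Lambda$ lies within $m\tau/(160J)$ of its mean with probability at least $\frac78$ under each prior. The two resulting intervals are bounded by $C$ and are at least $m\tau/(80J)$ apart. By (8), each trace and first-mode distance is separated on these events by at least

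$$
c\,\frac{m\tau}J\ge c\Big(1\wedge\frac D{\sqrt{n\log(D+2)}}\Big).\tag{9}
$$

**The data laws.** Let $f_1,f_2$ be the component densities, $f_0=(f_1+f_2)/2$, and $a=(f_1-f_2)/f_0$. Under $f_0$, the variable $a(X)$ is centered and bounded by $2$. A period with weight shift $\xi$ has likelihood ratio

$$
\prod_{i=1}^n(1+\xi a(X_i))=\sum_{q=0}^n\xi^qU_q,
$$

where $U_q$ is the $q$-th elementary symmetric polynomial in $a(X_1),\dots,a(X_n)$. The $U_q$ are orthogonal, and $\mathbb EU_q^2\le(4n)^q/q!$.

By moment matching, the squared $L^2$ distance between the two averaged likelihood ratios is at most

$$
4\sum_{q>2J}\frac{(4n\tau^2)^q}{q!}\le4\sum_{q>2J}\Big(\frac{4eJ}{49q}\Big)^q\le4\sum_{q>2J}e^{-2q}\le e^{-4J}.
$$

Periods remain independent after averaging over either prior. The total variation distance between the complete data laws is thus at most $me^{-2J}/2\le\frac12$. Le Cam's method turns (9) into a lower bound on the risk.

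**Proof of Theorem 3.2.** Appendices D.1–D.3 give the first term of each claimed rate, and D.4 gives the second. The larger of the two truncated terms is at least half their truncated sum. The operator bound follows from $|\operatorname{tr}M|\le d\|M\|_2$. ∎

## E Proofs for the plug-in estimator

**Proof of Proposition 3.3(a).** Identity (2) and the contraction bounds by one hold for the fitted history in its own weighted norms. These norms are uniformly equivalent to Euclidean norms, so all fitted and true products are bounded by $C$. Apply Lemma B.2(a) to

$$
\widetilde H_{t,s}-H_{t,s}=\sum_{u=t}^{s-1}\widetilde H_{t,u}(\widetilde H_u-H_u)H_{u+1,s},
$$

to the same identity for $B$, and to $\sum_t(\widetilde W_t-W_t)$. Together with (2), this proves the inequality.

Any fixed history with positive weights, distinct nonsingular components, and unique plans lies in $\mathcal H(T,T-1)$ for some $K$ and $\kappa$. Parameter errors of order $O_p(n^{-1/2})$ therefore give the same order for the operators and traces. The retained modes follow from the Davis–Kahan bound in Appendix C. ∎

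**Proof of Proposition 3.3(b).** Condition on the fits. Let $\widetilde p_t\le\frac12$ be the smaller weight at $t$, and let $I_t$ indicate that component in the fitted chain.

Indicators with positive means $p\le p'\le\frac12$ have covariance in $[-pp',\,p(1-p')]$. Their absolute correlation is therefore at most

$$
\sqrt{\frac{p(1-p')}{p'(1-p)}}\le\sqrt{p/p'}\le e^{-(p'-p)}.
$$

In a two-state Markov chain, conditional expectations are affine, so correlations multiply. The correlation $\varrho$ of $I_1$ and $I_T$ thus satisfies

$$
|\varrho|\le\exp\Big(-\sum_{t<T}|\widetilde p_{t+1}-\widetilde p_t|\Big).
$$

If a fitted weight vanishes, the endpoints are independent and we take $\varrho=0$.

Let $V_t=\widetilde p_t(1-\widetilde p_t)\|\widetilde\mu_{t,1}-\widetilde\mu_{t,2}\|^2$. The fitted center process is affine in $I_t$, so

$$
\widetilde d^{\,2}_{\rm mean,tr}(1,T)\ge V_1+V_T-2|\varrho|\sqrt{V_1V_T}\ge(1-|\varrho|)V_1 .
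$$

The fits are i.i.d. across periods. By asymptotic normality, there is $c_1>0$ such that, for large $n$, each event $|\widetilde p_{2j}-\widetilde p_{2j-1}|\ge c_1/\sqrt n$ has probability at least $\frac78$. By Markov's inequality, at least half of these $\lfloor T/2\rfloor$ events occur with probability at least $\frac34$. By consistency, $V_1\ge\frac19$ with probability at least $\frac34$ for large $n$. With probability at least $\frac12$, therefore,

$$
\widetilde d^{\,2}_{\rm mean,tr}(1,T)\ge\frac19\Big(1-\exp\Big(-\frac{c_1\lfloor T/2\rfloor}{2\sqrt n}\Big)\Big)\ge c'\min\{1,T/\sqrt n\}.\qquad∎
$$
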